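# The cost of Riemannian and Thompson means of sparse positive definite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian mean of three or more symmetric positive definite (SPD) matrices is computed by dense linear algebra, even when the data are sparse. This cost motivated the inductive Thompson mean of Mostajeran, Da Costa, Van Goffrier, and Sepulchre. We show that, under standard conjectures, the cost is unavoidable at high accuracy. We reduce clique counting to the computation of one entry, to $O(\log n)$ bits, of the Riemannian mean of three $n\times n$ matrices. The matrices can be taken arbitrarily close to the identity and supported on a series–parallel graph of degree at most four. Under the clique conjecture, the time exponent of this problem is exactly the matrix multiplication exponent $\omega$. Under the strong exponential time hypothesis it is at least two. The same results hold for the Bures–Wasserstein barycenter, the power means, and the log-determinant mean of twelve matrices. On the same data, the whole Thompson mean can be computed in nearly linear time.

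## 1. Introduction

Averaging is the basic operation in the statistics of SPD matrices. It is used to smooth tensor images [24], to classify brain signals [4], and to cluster signed networks [19]. When the matrices are large, they are usually sparse. Examples include graph Laplacians, discretized elliptic operators, and precision matrices of graphical models.

The standard affine-invariant average is the Riemannian, or Karcher, mean [20]. For two matrices, its product with a vector can be computed by Krylov and quadrature methods that exploit sparsity [11]. For three or more, the established algorithms iterate on dense matrices [5, 15]. Means of Toeplitz-like sequences retain their structure asymptotically [12], but this does not determine individual entries accurately.

One response has been to change the mean. Bini et al. [6] restrict the least squares problem to structured matrices. Mostajeran, Da Costa, Van Goffrier, and Sepulchre [21] use Thompson geometry to construct a mean that lies in the span of the data and depends only on extreme generalized eigenvalues. Their premise is that Riemannian methods do not scale. The density of the Riemannian mean does not establish this. The inverse of a sparse, well-conditioned matrix is also dense, yet any of its columns can be found in nearly linear time.

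The hardness results we know of concern other problems: Wasserstein barycenters of discrete measures [3], means of two exponentially large matrices given implicitly [18], spectral sums of general matrices [22], and linear systems accessed through matrix–vector products [10]. We ask whether any algorithm, with full access to the data, can use sparsity to speed up the Riemannian mean.

### 1.1. Means and the entry problem

We consider means of SPD matrices $Y_1,\dots,Y_k$ defined by an equation

$$\sum_{j=1}^k G(X,Y_j)=0. \tag{1.1}$$

In each of the following cases, (1.1) has exactly one SPD solution $X$.

| Mean | $G(X,Y)$ |
|---|---|
| Riemannian [20] | $\log(XY^{-1})$ |
| Power, of rational order $\tau\in(-1,1)\setminus\{0\}$ [17] | $(XY^{-1})^{-\tau}-I$ |
| Log-determinant [9] | $(XY^{-1}-I)(XY^{-1}+I)^{-1}$ |
| Bures–Wasserstein [2] | $(XY)^{1/2}-X$ |

A *series–parallel graph* has a source and a sink, and is built from single directed edges by two operations. Series composition identifies the sink of one graph with the source of another. Parallel composition identifies their sources and their sinks. The underlying undirected graph is planar and has treewidth at most two. A symmetric matrix is *supported* on a graph if its nonzero off-diagonal entries lie on edges. For matrices, $\|\cdot\|$ denotes the spectral norm.

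Fix a mean, an integer $k$, and a small $\varepsilon>0$. An instance of the **entry problem** consists of:

- a precision $b$ and a pair of indices;
- a series–parallel graph on $n$ vertices, of degree at most four;
- symmetric matrices $Y_1,\dots,Y_k$ supported on this graph, with entries in $2^{-b}\mathbb Z$ and $\|Y_j-I\|\le\varepsilon$.

The task is to find the specified entry of the mean to within $2^{-b}$. Time is measured in bit operations.

Let $\omega$ be the exponent of matrix multiplication over $\mathbb Q$. Cliques of size $3q$ in an $N$-vertex graph can be detected in time $N^{\omega q+o(1)}$ [23]. The *clique conjecture* (see [1]) asserts that for no $\delta>0$ can they be detected in time $O(N^{(\omega-\delta)q})$ for all large $q$. The *strong exponential time hypothesis* (SETH) [14] implies that for no $\delta>0$ can satisfiability of CNF formulas in $2m$ variables be decided in time $2^{(2-\delta)m}$ times a polynomial in their length.

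### 1.2. Paper organization and contributions

Our main result is an unconditional reduction from clique counting and satisfiability to the entry problem for the Riemannian mean of any fixed number $k\ge3$ of matrices (Theorem 4.5). Under the clique conjecture, it shows that ignoring sparsity is optimal (Theorem 4.6).

Section 2 expands the means as noncommutative power series. Section 3 introduces the counting problem that we encode, and treats all four means for $k\ge12$. Section 4 treats three matrices. There we continue the Riemannian mean to complex data at which (1.1) degenerates, and read the count from the pole of highest order. Section 5 shows that the Thompson mean takes nearly linear time (Theorem 5.1).

Several ingredients come from earlier work. The encoding of cliques by nested mirror images follows the lower bound for parsing of Abboud, Backurs, and Vassilevska Williams [1]. For bracket matching on graphs of bounded treewidth, see [8]. Musco et al. [22] detect triangles through accurate values of spectral sums near the identity. Evaluation on nilpotent matrices is standard in noncommutative function theory [16], and Karcher means of triangular matrices are studied in [13]. The new steps are the simulation of bracket matching by a mean and the degeneration argument of Section 4.

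Constants may depend on the mean, $k$, and $\varepsilon$, but never on the dimension.

## 2. Means as noncommutative power series

Write

$$G(1+z,1+a)=\sum_\mu\gamma_\mu\,\mu(z,a),$$

where $\mu$ runs over the nonempty words in two noncommuting variables. For all four means, $|\gamma_\mu|\le C^{|\mu|}$ and $\gamma_z\ne0$. With $X=1+z$ and $Y_j=1+a_j$, equation (1.1) becomes

$$z=-\frac1{k\gamma_z}\sum_{j=1}^k\sum_{\mu\ne z}\gamma_\mu\,\mu(z,a_j). \tag{2.1}$$

**Lemma 2.1.** *There are $r_0,\rho_0\in(0,1)$ and a series $\Phi=1+\sum_\mu\phi_\mu\mu$ in $k$ noncommuting variables, with $\sum_\mu|\phi_\mu|\rho_0^{|\mu|}\le r_0$, that have the following properties.*

1. *In any Banach algebra, if $\|a_j\|\le\rho_0$ for all $j$, then the right side of (2.1) is a $\frac12$-contraction of the ball $\|z\|\le r_0$. Its fixed point is $\Phi(a_1,\dots,a_k)-1$.*
2. *If these $a_j$ are real symmetric matrices, then $\Phi(a_1,\dots,a_k)$ is the mean of the matrices $I+a_j$.*

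*Proof.* Every word on the right of (2.1) is either $a$ or has length at least two. For $\|z\|\le r$ and $\|a_j\|\le r^2$, the right side therefore has norm $O(r^2)$ and Lipschitz constant $O(r)$ in $z$. Take $r_0$ small and $\rho_0=r_0^2$. The fixed point in the algebra of series with norm $\sum|\phi_\mu|\rho_0^{|\mu|}$ defines $\Phi-1$. Substituting the $a_j$ gives the fixed point in any other algebra.

For symmetric $Y$, each of the four functions satisfies $(G(X,Y)X)^T=G(X^T,Y)X^T$. By uniqueness, the fixed point for real symmetric data is real and symmetric. Since $r_0<1$, it gives the SPD solution of (1.1). ∎

**Corollary 2.2.** *If $\varepsilon\le\rho_0/2$, the entry problem can be solved in time $n^{\omega+o(1)}b^{O(1)}$, and also in time $n^{1+o(1)}2^{O(b)}$.*

*Proof.* For the first bound, iterate (2.1), written as $z\mapsto z-(k\gamma_z)^{-1}\sum_jG(I+z,Y_j)$, for $O(b)$ steps. A step evaluates a bounded number of scalar power series at matrices of small norm, using $O(b)$ matrix products. Since the map is a contraction, working precision $O(b+\log n)$ suffices.

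For the second bound, truncate $\Phi$ at degree $b+1$. Its $2^{O(b)}$ coefficients are determined recursively by (2.1). Apply each monomial to a coordinate vector by sparse products. ∎

The next lemma will let us pass from real data to complex data.

**Lemma 2.3 (Extrapolation).** *Fix $0<r<\rho$ and $\delta,C>0$. There is $C'$ with the following property. Let $L\ge1$, and let $f$ be holomorphic near the disc $|t|\le\rho$, with $|f|\le2^{CL}$ there. Given its values to within $2^{-C'L}$ at $O(L)$ suitable rational points of $[0,\delta]$, one can compute in time $L^{O(1)}$ a polynomial that is within $2^{-CL}$ of $f$ on $|t|\le r$.*

*Proof.* Decrease $\delta$ to a rational number with $r+2\delta<\rho$, and interpolate at the points $i\delta/m$, $0\le i\le m$. Hermite's integral formula bounds the interpolation error on $|t|\le r$ by

$$\frac{\rho\,2^{CL}}{\rho-r}\Big(\frac{r+\delta}{\rho-\delta}\Big)^{m+1}.$$

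This is at most $2^{-CL-1}$ for some $m=O(L)$. The moduli of the Lagrange basis polynomials have sum at most

$$\Big(\frac{r+\delta}{\delta}\Big)^m\sum_{i=0}^m\frac{m^m}{i!\,(m-i)!}\le\Big(\frac{2e(r+\delta)}{\delta}\Big)^m=2^{O(L)},$$

which controls the effect of errors in the values. ∎

## 3. Series–parallel programs

A *program* of length $L$ is a series–parallel graph in which every source–sink path has $L$ edges and all in-degrees and out-degrees are at most two. Each edge carries a letter and an integer weight of modulus at most four. The *size* of a program is its number of vertices.

For a program $F$ and a word $w$, let $F(w)$ be the sum, over source–sink paths spelling $w$, of the product of the weights. We describe $F$ by the noncommutative polynomial $\sum_wF(w)w$. Products correspond to series composition and sums to parallel composition. The reversal of a word $x$ is denoted by $x^R$.

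Let $F_1,F_2,F_3$ be programs of length $2d$, with letters $\mathtt0,\mathtt1$ and weights in $\{0,1\}$. Their **cyclic trace** is the integer

$$T=\sum_{x_1,x_2,x_3\in\{\mathtt0,\mathtt1\}^d}F_1(x_1x_2^R)\,F_2(x_2x_3^R)\,F_3(x_3x_1^R).$$

**Definition 3.1.** A mean of $k$ matrices is *trace-hard* if the following holds for every $\varepsilon>0$. The cyclic trace of programs of length $2d$ and total size $n$ can be computed in time $n\,d^{O(1)}$, given the answers to $O(d^2)$ instances of the entry problem of order $\Theta(n)$ and precision $O(d)$.

### 3.1. Cliques and satisfiability

**Proposition 3.2.** *Suppose that the entry problem for a trace-hard mean can be solved in time $n^\sigma b^{O(1)}$, where $\sigma\ge1$.*

1. *For every fixed $q$, cliques of size $3q$ can be counted in time $N^{\sigma(q+1)+o(1)}$. Only instances with $b\le C\log n$ are needed, where $C$ does not depend on $q$.*
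2. *The satisfying assignments of a CNF formula in $2m$ variables can be counted in time $2^{\sigma m}$ times a polynomial in its length.*

*Proof.* Let $H_u$, $u\in\{\mathtt0,\mathtt1\}^m$, be programs of equal length, possibly single vertices. Place them between the leaves of a binary out-tree of depth $m$ and those of its mirror image. This gives programs for

$$\sum_u u\,H_u\,\mathtt0^m\qquad\text{and}\qquad\sum_u\mathtt0^mH_u\,\mathtt0^m \tag{3.1}$$

with $O(2^m)$ additional vertices. A summand can be suppressed by giving one edge weight zero.

1\. Add isolated vertices so that $N=2^m$, and name the vertices by $m$-bit strings. Encode a tuple $\mathbf u=(u_1,\dots,u_q)$ of vertices by

$$\langle\mathbf u\rangle=\mathtt0^{qm}\;\mathtt0^mu_1\cdots\mathtt0^mu_q,$$

a string of length $d=3qm$. Let each of $F_1,F_2,F_3$ be

$$\sum_{\mathbf u\text{ an ordered clique}}\langle\mathbf u\rangle\Big(\sum_{v\text{ adjacent to all }u_i}v^R\,\mathtt0^m\Big)^q\,\mathtt0^{qm}.$$

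The inner sum is an instance of (3.1), and the outer sum consists of $q$ nested instances. The size is between $N^q$ and $O(qN^{q+1})$, so $d\le3\log_2n$.

We have $F_1(xy^R)=1$ when $x=\langle\mathbf u\rangle$, $y=\langle\mathbf v\rangle$, the tuple $\mathbf u$ is a clique, and every vertex of $\mathbf v$ is adjacent to every vertex of $\mathbf u$. All other values vanish. Hence $T$ is $(3q)!$ times the number of $3q$-cliques.

2\. Let $d$ be $m$ plus the number of clauses. For an assignment $u$ of the first $m$ variables, let $\chi_u$ be the string with a $\mathtt1$ for each clause satisfied by $u$ and a $\mathtt0$ for each other clause. For an assignment $v$ of the remaining variables, let $H_v$ be a product over the clauses, with factor $\mathtt0+\mathtt1$ if $v$ satisfies the clause and factor $\mathtt1$ otherwise. By (3.1),

$$F_1=\sum_u\mathtt0^d\chi_u^R\,\mathtt0^m,\qquad F_2=\sum_v\mathtt0^mH_v\,\mathtt0^d,\qquad F_3=\mathtt0^{2d}$$

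are programs of size $O(d2^m)$. Their cyclic trace is $\sum_{u,v}H_v(\chi_u)$, the number of satisfying assignments. ∎

### 3.2. Reading a program with a mean

Consider a directed graph with nodes $1,2,3$, finitely many loops at each node, and two arrows $s_{12}:1\to2$ and $s_{23}:2\to3$. We use the loops and arrows as letters, and put $s=s_{12}+s_{23}$. A word now means a path in this graph, and the empty paths are denoted by $P_1,P_2,P_3$. The product of two words is their concatenation if that is a path, and zero otherwise. Thus $P_1+P_2+P_3=1$.

Let $\mathcal A_\rho$ be the Banach algebra of complex series $\sum c_ww$ with norm $\sum|c_w|\rho^{|w|}$. Each element $\zeta$ is block upper triangular, with blocks $\zeta_{pq}=P_p\zeta P_q$.

We call $y_1,\dots,y_k$ *admissible* if each $y_j$ is the sum of two parts:

- a real combination of the $P_p$ within distance $\frac14\min(\varepsilon,\rho_0)$ of $1$;
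- a real combination of letters, with coefficients of modulus at most four.

For such data and small $\rho$, Lemma 2.1 defines

$$Z=\Phi(y_1-1,\dots,y_k-1)=\sum_wc_ww\in\mathcal A_\rho. \tag{3.2}$$

**Lemma 3.3.** *Let $y_1,\dots,y_k$ be admissible. Let $F=\tilde F_1s_{12}\tilde F_2s_{23}\tilde F_3$ be a program of length $L$ and size $n$, where $\tilde F_p$ uses only loops at $p$. For any fixed $C$, the number $\sum_wF(w)c_w$ can be found to within $2^{-CL}$ from $O(L)$ instances of the entry problem of order $n$ and precision $O(L)$. Given the coefficients of the $y_j$ to $O(L)$ bits, the additional time is $nL^{O(1)}$.*

*Proof.* Define a representation $\pi_t$ on the coordinate space indexed by the vertices of $F$. It sends $P_p$ to the projection onto the vertices of $\tilde F_p$. It sends a letter to $t$ times the weighted adjacency matrix of the edges carrying that letter. Words longer than $L$ are sent to zero, so $\pi_t$ is a continuous unital homomorphism.

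Write $\pi_t(y_j)=D_j+tN_j$. Here $D_j$ is diagonal, and $\|N_j\|=O(1)$ because degrees and weights are bounded. For small $t$, the source–sink entry of $\Phi((D_j+tN_j-I)_j)=\pi_t(Z)$ is $t^L\sum_wF(w)c_w$.

Now put

$$Y_j(t)=D_j+t(N_j+N_j^T),$$

and let $f(t)$ be the source–sink entry of $\Phi((Y_j(t)-I)_j)$. On a disc of fixed radius we have $\|Y_j(t)-I\|\le\frac13\min(\varepsilon,\rho_0)$, so $f$ is holomorphic and bounded by one there. A walk that reaches the sink from the source in $L$ steps must follow every edge forward. The matrices $N_j^T$ therefore do not contribute to the coefficient of $t^L$ in $f$, which equals $\sum_wF(w)c_w$.

For real $t$, the value $f(t)$ is an entry of the mean of the $Y_j(t)$. Rounding these matrices to $b$ binary places changes it by $O(2^{-b})$, since the degree is bounded and $\Phi$ is Lipschitz on the ball of radius $\rho_0/2$. Lemma 2.3 and Cauchy's estimate recover the coefficient. ∎

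### 3.3. Twelve matrices

**Theorem 3.4.** *For $k\ge12$, each of the four means is trace-hard.*

*Proof.* We first check that $\gamma_a$, $\gamma_{aza}$, and $\gamma_{azaza}$ are nonzero. Up to a term depending only on $X$, we have $G=g(XY^{\pm1})$ with $g(1+x)=\sum g_mx^m$. The three words do not contain $aa$, so we may substitute $x=z\pm a\pm za$. Up to sign, the coefficients are

$$g_1,\qquad g_2+g_3,\qquad g_3+2g_4+g_5.$$

For the logarithm these are $1,-\frac16,\frac1{30}$. For a nonintegral power $\lambda$ they are $\lambda,\binom{\lambda+1}3,\binom{\lambda+2}5$. For the log-determinant mean they are $\frac12,-\frac18,\frac1{32}$.

Give each node $p$ five loops $\ell_p^1,\dots,\ell_p^4,v_p$, where the superscripts are labels. Put $\ell^i=\sum_p\ell_p^i$ and $v=\sum_pv_p$. Let the elements $a_j=y_j-1$ be

$$\pm\ell^1,\ \pm\ell^2,\ \pm\ell^3,\ \pm\ell^4,\quad v,\ v,\ -2v,\quad s,$$

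followed by zeros. We work modulo the closed ideal spanned by the words in which a loop is immediately repeated. The first eleven $a_j$ then have square zero and sum zero.

The diagonal blocks of (2.1) are solved by zero, so by uniqueness $Z-1=z=z_{12}+z_{23}+z_{13}$. Among the first eleven indices, the words $\mu$ containing exactly one $a$ cancel. Put

$$\mathcal L\zeta=-\frac{\gamma_{aza}}{k\gamma_z}\Big(2\sum_{i=1}^4\ell^i\zeta\ell^i+6v\zeta v\Big).$$

The blocks $(1,2)$ and $(2,3)$ of (2.1) read

$$z_{pq}=-\frac{\gamma_a}{k\gamma_z}s_{pq}+\mathcal Lz_{pq}.$$

In particular, every word of $z_{12}$ or $z_{23}$ contains an even number of letters $v_p$.

In block $(1,3)$, each term other than $\mathcal Lz_{13}$ has two factors from $\{z,s\}$. Only $vz_{12}vz_{23}v$ among these has an odd number of letters $v_p$, and it occurs with multiplicity $1+1-8$. The part $z^{\rm odd}$ of $z_{13}$ with an odd number of such letters thus satisfies

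$$z^{\rm odd}=\frac{6\gamma_{azaza}}{k\gamma_z}\,vz_{12}vz_{23}v+\mathcal Lz^{\rm odd}.$$

Encode a bit string $x$ by a word $E_p(x)$, using $\ell_p^1,\ell_p^2$ in odd positions and $\ell_p^3,\ell_p^4$ in even positions. For strings of length $d$, iterating the last two equations shows that

$$E_1(x_1)v_1E_1(x_2')^R\;s_{12}\;E_2(x_2)v_2E_2(x_3')^R\;s_{23}\;E_3(x_3)v_3E_3(x_1')^R$$

has coefficient zero in $Z$ unless $x_i=x_i'$ for all $i$. In that case its coefficient is

$$\frac{6\gamma_{azaza}\gamma_a^2}{(k\gamma_z)^3}\Big(\frac{-2\gamma_{aza}}{k\gamma_z}\Big)^{3d}. \tag{3.3}$$

Obtain $\tilde F_p$ from $F_p$ by relabeling the edges accordingly and subdividing those in layer $d$ to insert $v_p$. Then $\sum_wF(w)c_w$ is $T$ times (3.3), and $L=6d+5$. By Lemma 3.3 we can find $T$ to within $\frac13$, and hence exactly. ∎

## 4. The Riemannian mean of three matrices

The preceding proof spends separate matrices on each kind of bracket. With three matrices, unwanted terms no longer cancel. We separate them from the wanted terms by their order of growth at a complex singularity.

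### 4.1. Mathematical preliminaries

Fix $k\ge3$. Give each node $p$ two loops $\ell_{pq}$, indexed by the nodes $q\ne p$. For $j\le3$ put

$$\Theta_j=\theta\big(P_j-\tfrac13\big),\qquad\nu_j=\sum_{p\ne q}(1-3\delta_{jq})\,\ell_{pq},$$

and for $j>3$ put $\Theta_j=\nu_j=0$. Both families sum to zero. The data

$$y_j=e^{-\Theta_j}(1-\nu_j-\delta_{j1}s)$$

are admissible for small real $\theta$. The series (3.2) has constant part $1$ and solves

$$\sum_j\log\big(Z(1-\nu_j-\delta_{j1}s)^{-1}e^{\Theta_j}\big)=0. \tag{4.1}$$

Write $Z=1+z=\sum_wc_w(\theta)w$. We will use the functions

$$\varphi(\theta)=\frac{\theta}{e^\theta-1},\qquad h(\theta)=\varphi(\theta)+\frac\theta2=\frac\theta2\coth\frac\theta2,\qquad\eta(\theta)=2h(\theta)+k-2.$$

They are holomorphic in the disc $\mathbb D=\{|\theta|<2\pi\}$.

**Lemma 4.1 (Continuation).** *Each $c_w$ extends meromorphically to $\mathbb D$. On any compact subset of $\mathbb D$ containing no zero of $\eta$, we have $|c_w|\le C^{|w|}$ for all $w$ and some constant $C$.*

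*Proof.* Let $\zeta$ have no constant part. Expanding the resolvent in Cauchy's formula gives

$$\log\big((1+\zeta)e^{\Theta_j}\big)=\Theta_j+\sum_{m\ge1}\sum_{p_0,\dots,p_m}\lambda^j_{p_0\dots p_m}\,P_{p_0}\zeta P_{p_1}\cdots\zeta P_{p_m}, \tag{4.2}$$

where

$$\lambda^j_{p_0\dots p_m}=e_{p_1}\cdots e_{p_m}\log[e_{p_0},\dots,e_{p_m}].$$

The brackets denote a divided difference, and $e_p$ is the value of $e^{\Theta_j}$ on block $p$. A common rescaling of the $e_p$ does not change these coefficients, so we may take $e_p=e^{\theta\delta_{jp}}$.

With the convention $\log e^\theta=\theta$, the coefficients are holomorphic in $\mathbb D$ and bounded by $C^m$ on compact subsets. Near $\theta=0$, this follows from Cauchy's formula on one circle around $1$. Elsewhere $e^\theta\ne1$, and we use disjoint small circles around $1$ and $e^\theta$, each with its own branch of the logarithm.

Substitute (4.2) into (4.1). The term linear in $z$ alone multiplies the diagonal blocks of $z$ by $k$. It multiplies the other blocks by $\varphi(\theta)+\varphi(-\theta)+k-2=\eta$. Every remaining term contains a letter or at least two factors $z$. By induction on $|w|$, the coefficient $c_w$ is uniquely determined as a polynomial in $1/\eta$ and the $\lambda$'s.

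On the given compact set, $1/\eta$ is bounded. As in Lemma 2.1, solving for the linear term gives a contraction of the ball $\|z\|\le r$ of elements of $\mathcal A_{r^2}$ without constant part. One small $r$ works on the whole set. Hence $|c_w|\le r^{-2|w|}$. ∎

Let $p<q$ be nodes and let $r$ be the third node. For the pair $(p,q)$, we call the letters $\ell_{pq},\ell_{qp}$ *heavy* and the letters $\ell_{pr},\ell_{qr}$ *light*.

**Lemma 4.2 (Block equations).** *For $p<q$, block $(p,q)$ of (4.1) has the form*

$$\eta\,z_{pq}+\sum_{u,u'}\kappa_{pq}(u,u')\,uz_{pq}u'+S_{pq}=0, \tag{4.3}$$

*where $u,u'$ are words of loops, not both empty. All scalar coefficients in (4.3) and below are holomorphic in $\mathbb D$.*

1. *If $u,u'$ together contain one letter, then $\kappa_{pq}(u,u')$ is $3h'(\theta)$ when that letter is heavy, and zero when it is light. If each of $u,u'$ is one light letter, then $\kappa_{pq}(u,u')=-2h''(\theta)-\frac23$.*
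2. *For $q=p+1$, the element $S_{pq}$ is a series of terms $us_{pq}u'$. The coefficient of $s_{12}$ is $\varphi(\theta)$, and that of $s_{23}$ is $1$.*
3. *The element $S_{13}$ is a series of terms $u\zeta u'\zeta'u''$, with $u,u',u''$ words of loops, $\zeta\in\{z_{12},s_{12}\}$, and $\zeta'\in\{z_{23},s_{23}\}$. The coefficient of $z_{12}z_{23}$ is*

$$\psi(\theta)=(1+2e^\theta)\frac{\varphi(\theta)-1}{e^\theta-1}-\frac{k-3}2.$$

*Proof.* The block diagonal part $Z_0$ of $Z$ solves $\sum_j\log(Z_0(1-\nu_j)^{-1})=0$, so it does not depend on $\theta$. Since $\sum\nu_j=0$, all words of $Z_0-1$ have length at least two. Substituting $Z_0$ into (4.2) and using triangularity gives the stated form, with holomorphic coefficients. It suffices to compute these for small $\theta$.

Put $A_j=\log(Z_0(1-\nu_j)^{-1}e^{\Theta_j})$. This equals $\Theta_j+\nu_j$ up to words of length at least two. The derivative of $\log((1+t\zeta)e^A)$ at $t=0$ is $\varphi(\operatorname{ad}A)\zeta$. The terms involving $z_{pq}$ are therefore

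$$\sum_j\varphi(\operatorname{ad}A_j)(z_{pq}Z_0^{-1}).$$

On this block, $\operatorname{ad}\Theta_j$ is the scalar $\vartheta_j=\theta(\delta_{jp}-\delta_{jq})$. Omitting terms with two or more letters on one side of $z_{pq}$, we obtain

$$\sum_j\Big(h(\vartheta_j)z_{pq}+h'(\vartheta_j)(\nu_jz_{pq}-z_{pq}\nu_j)-h''(\vartheta_j)\,\nu_jz_{pq}\nu_j\Big).$$

We have replaced $\varphi$ by $h$, which is allowed because $\sum\vartheta_j=0$ and $\sum\nu_j=0$. Since $h$ is even, the middle term sums to $h'(\theta)[\nu_p-\nu_q,z_{pq}]$, which equals $3h'(\theta)(\ell_{pq}z_{pq}+z_{pq}\ell_{qp})$. A light letter has coefficients $1,1,-2$ in $\nu_p,\nu_q,\nu_r$, and $h''(0)=\frac16$. This proves part 1.

The same derivative formula gives the coefficient $\varphi(\vartheta_1)$ for $s_{pq}$, which proves part 2.

The coefficient in part 3 is $\sum_j\lambda^j_{123}$. The indices $j=1,2,3$ contribute $1,e^\theta,e^\theta$ times

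$$\log[e^\theta,1,1]=\frac{\varphi(\theta)-1}{e^\theta-1}.$$

Each further index contributes $\log[1,1,1]=-\frac12$. ∎

**Lemma 4.3 (Degeneration).** *There is $\theta_*\in i(\pi,2\pi)$ at which $\eta$ vanishes, while $\varphi$, $h'$, $2h''+\frac23$, and $\psi$ do not.*

*Proof.* On $[\pi,2\pi)$, the function $\eta(it)=t\cot(t/2)+k-2$ decreases from $k-2>0$ to $-\infty$. Let $\theta_*$ correspond to its zero. Then $h(\theta_*)<0$, $\theta_*^2<0$, and $\varphi(\theta_*)\ne0$. Direct differentiation gives

$$\theta h'=h-h^2+\frac{\theta^2}4,\qquad\theta^2h''=-2h\cdot\theta h'+\frac{\theta^2}2.$$

At $\theta_*$ the first expression is negative, and hence so is the second. Thus $h'(\theta_*)\ne0$ and $h''(\theta_*)>0$.

Put $\xi=e^{\theta_*}$, so that $|\xi|=1$ and $\xi\ne\pm1$. From $2h=(e^\theta+1)\varphi$ we get $\varphi(\theta_*)=-(k-2)/(\xi+1)$, and therefore

$$\psi(\theta_*)=-\frac{(k+1)(\xi^2+1)+(4k-2)\xi}{2(\xi^2-1)}.$$

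The numerator has modulus at least $(4k-2)-2(k+1)=2k-4>0$. ∎

**Remark.** For real $\theta$ we have $\eta\ge k$, which reflects the nonpositive curvature of the SPD cone. For imaginary $\theta$, the matrices $e^{\Theta_j}$ are unitary. The degeneration takes place in this compact dual geometry, and extrapolation lets us reach it from SPD data.

### 4.2. The pole of highest order

Using two symbols $\mathsf A,\mathsf B$, put $[\mathtt0]=\mathsf{ABAAB}$ and $[\mathtt1]=\mathsf{AABAB}$. The *codeword* of a string $x=x(1)\cdots x(d)$ is

$$E(x)=\mathsf{AAB}\,[x(1)]\cdots[x(d)]\,\mathsf{AA}.$$

It has $3d+4$ symbols $\mathsf A$ and $2d+1$ symbols $\mathsf B$, and no two symbols $\mathsf B$ are adjacent. Each nonempty prefix or suffix contains more symbols $\mathsf A$ than $\mathsf B$.

Let $E_{pq}(x)$ result from substituting $\mathsf A=\ell_{pq}$ and $\mathsf B=\ell_{pr}$, where $r$ is the third node. Put

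$$J=24d+30,\qquad K=\begin{pmatrix}4&3\\3&4\end{pmatrix}^{\otimes d},$$

with the rows and columns of $K$ indexed by bit strings.

**Proposition 4.4 (Leading coefficient).** *Let $x_i,x_i'$ be strings of length $d$, and let*

$$w=E_{13}(x_1)E_{12}(x_2')^R\;s_{12}\;E_{21}(x_2)E_{23}(x_3')^R\;s_{23}\;E_{32}(x_3)E_{31}(x_1')^R.$$

*Then $\eta^Jc_w$ is holomorphic in $\mathbb D$. Its value at $\theta_*$ is $\Gamma_d\prod_{i=1}^3K(x_i,x_i')$, where*

$$\Gamma_d=-\varphi\psi\Big(36\cdot3^d\,(3h')^{6d+8}\big(2h''+\tfrac23\big)^{2d+1}\Big)^3\,\Big|_{\theta=\theta_*}\ne0.$$

*Proof.* Solve (4.3) by iteration. A term of $z_{pq}$ starts from a term of $-S_{pq}/\eta$ and undergoes a sequence of *steps*

$$\zeta\longmapsto-\eta^{-1}\kappa_{pq}(u,u')\,u\zeta u'.$$

We call this sequence the *chain* $(p,q)$. Substituting the expansions of $z_{12}$ and $z_{23}$ into $S_{13}$ expresses $c_w$ as a finite sum. Each summand is a holomorphic function divided by a power of $\eta$. The exponent is at most the total number of steps plus three, with equality exactly when the term of $S_{13}$ contains both $z_{12}$ and $z_{23}$.

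*Bounding the number of steps.* For a given chain, assign mass $1$ to heavy letters and mass $\frac12$ to light letters. By Lemma 4.2, a step with nonzero coefficient adds mass at least one.

The arrows divide $w$ into three segments, each consisting of two codewords. From left to right, the chains that can add letters to these segments are

$$(1,3),(1,2);\qquad(1,2),(2,3);\qquad(2,3),(1,3).$$

In each segment, choose a cut that separates the letters added by the steps of one chain from those added by the steps of the other. Give every letter its mass for the chain on its side of the cut. The number of steps is at most the total mass.

If all three cuts lie between the codewords, every $\mathsf A$ is heavy and every $\mathsf B$ is light. The total mass is then

$$6\big(3d+4+\tfrac12(2d+1)\big)=J-3.$$

Moving a cut transfers a nonempty prefix or suffix of a codeword to the other chain, for which $\mathsf A$ is light and $\mathsf B$ is heavy. This strictly lowers the mass. Hence the exponent of $\eta$ is at most $J$, and $\eta^Jc_w$ is holomorphic.

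*The case of equality.* At $\theta_*$, only summands with exponent $J$ survive. In these, the cuts lie between the codewords, every loop is added by a step, and every step adds mass exactly one. The terms taken from $S_{12},S_{23},S_{13}$ are thus $\varphi s_{12}$, $s_{23}$, and $\psi z_{12}z_{23}$. With their signs, they contribute $-\varphi\psi$.

No two symbols $\mathsf B$ are adjacent. Each step therefore adds either one $\mathsf A$ on one side, or one $\mathsf B$ on each side. Each chain has $6d+8$ steps of the first kind and $2d+1$ of the second. Their coefficients have product $(3h')^{6d+8}(2h''+\frac23)^{2d+1}$.

It remains to count the orders of the steps. The symbols $\mathsf B$ in the two codewords of a chain are paired in order. Corresponding runs of $\mathsf A$, of lengths $m$ and $m'$, can be interleaved in $\binom{m+m'}m$ ways. The first and last runs each give $\binom42=6$. Two equal bits give $\binom21\binom42=12$, and two different bits give $\binom31^2=9$. The chain for $x_i,x_i'$ thus has $36\cdot3^dK(x_i,x_i')$ orders.

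Multiplying these contributions gives the formula, and $\Gamma_d\ne0$ by Lemma 4.3. ∎

### 4.3. Hardness

**Theorem 4.5 (Reduction).** *For every $k\ge3$, the Riemannian mean of $k$ matrices is trace-hard.*

*Proof.* Define

$$[\mathtt0]'=4[\mathtt0]-3[\mathtt1]=\mathsf A(4\mathsf{BA}-3\mathsf{AB})\mathsf{AB},\qquad[\mathtt1]'=4[\mathtt1]-3[\mathtt0]=\mathsf A(4\mathsf{AB}-3\mathsf{BA})\mathsf{AB}.$$

These are programs that begin and end with a single edge.

Given $F_1,F_2,F_3$, replace each edge in the first $d$ layers by $[\mathtt0]$ or $[\mathtt1]$, according to its letter. Replace each edge in the last $d$ layers by the reversal of $[\mathtt0]'$ or $[\mathtt1]'$. Put the original weight on the first edge of each replacement, and insert the fixed ends of the codewords by subdividing edges. Finally, substitute loops for $\mathsf A,\mathsf B$ as in Proposition 4.4, and join the three programs by $s_{12}$ and $s_{23}$.

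The result is a program $F$ of size $\Theta(n)$ and length $L=30d+32$. All its words have the form in Proposition 4.4, so

$$\Psi(\theta)=\eta(\theta)^J\sum_wF(w)c_w(\theta)$$

is holomorphic in $\mathbb D$. The primed blocks apply the matrix $K'=\left(\begin{smallmatrix}4&-3\\-3&4\end{smallmatrix}\right)^{\otimes d}$ to the second half of each $F_p$. Since $KK'=7^dI$, we get

$$\Psi(\theta_*)=7^{3d}\,\Gamma_d\,T. \tag{4.4}$$

Fix a circle centered at zero, of radius between $|\theta_*|$ and $2\pi$, that meets no zero of $\eta$. We have $\sum_w|F(w)|\le8^L$, so Lemma 4.1 gives $|\Psi|\le2^{O(L)}$ on this circle. By the maximum principle, the bound also holds inside it.

For $\theta$ in a small fixed interval $[0,\delta]$, Lemma 3.3 evaluates $\Psi(\theta)$ to any prescribed accuracy $2^{-O(L)}$ from $O(L)$ instances of the entry problem. By Lemma 2.3, $O(L)$ such values determine $\Psi(\theta_*)$ to any prescribed accuracy $2^{-O(L)}$.

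We have $|\Gamma_d|\ge2^{-O(L)}$. The number $\theta_*$ can be found to $O(L)$ bits in time $L^{O(1)}$ by bisection, and $\Gamma_d$ is then given by its formula. Hence (4.4) determines the integer $T$. ∎

**Theorem 4.6 (Optimality of dense computation).** *Consider the Riemannian mean of $k\ge3$ matrices, or any of the other three means of $k\ge12$ matrices. Let $0<\varepsilon\le\rho_0/2$.*

1. *The entry problem can be solved in time $n^{\omega+o(1)}b^{O(1)}$.*
2. *There is $C$ such that, under the clique conjecture, for no $\delta>0$ can the instances with $b\le C\log n$ be solved in time $O(n^{\omega-\delta})$.*
3. *Under SETH, for no $\delta>0$ can the entry problem be solved in time $n^{2-\delta}b^{O(1)}$.*

*Proof.* Part 1 is contained in Corollary 2.2. For the other parts we may assume $\delta\le1$, and we combine Theorems 3.4 and 4.5 with Proposition 3.2. In part 2, note that $(\omega-\delta)(q+1)<(\omega-\delta/2)q$ for all large $q$. ∎

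**Remark.** Both the number of matrices and the order of the precision are sharp for the Riemannian mean. For $k=2$ the mean is $Y_1(Y_1^{-1}Y_2)^{1/2}$, and the Neumann and binomial series give a column of it with $O(b^2)$ sparse products. For $b=o(\log n)$, Corollary 2.2 gives time $n^{1+o(1)}$ for every fixed $k$.

## 5. The Thompson mean in nearly linear time

For an SPD matrix $X$, let $\alpha_j\le\beta_j$ be the extreme eigenvalues of $Y_jX^{-1}$, and put

$$m_j(X)=\int_0^1\frac{dt}{(1-t)\alpha_j+t\beta_j},\qquad o_j(X)=\log\alpha_j-\alpha_jm_j(X).$$

The main theorem of [21] identifies the inductive Thompson mean $M$ as the unique SPD solution of

$$\sum_j\big(m_j(M)Y_j+o_j(M)M\big)=0. \tag{5.1}$$

Existence is proved there by applying Brouwer's theorem to $X\mapsto\sum_jm_j(X)Y_j/\sum_jm_j(X)$. We iterate the same map. For a probability vector $c$, write $X_c=\sum_jc_jY_j$.

**Algorithm 5.1.**

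1. Set $c=(1/k,\dots,1/k)$.
2. Repeat $O(b)$ times: find all $\alpha_j,\beta_j$ at $X_c$ by bisection, and replace $c$ by the normalization of $(m_j(X_c))_j$.
3. Return $\exp\big(\frac1k\sum_j(m_j(X_c)+o_j(X_c))\big)X_c$.

**Theorem 5.1.** *Fix $k$ and a bound on the treewidth. Suppose that $Y_1,\dots,Y_k$ have spectra in $[\frac12,2]$ and are supported on a common graph satisfying this bound. Then all entries of their Thompson mean can be computed to within $2^{-b}$, in sparse form, in deterministic time $n(b+\log n)^{O(1)}$.*

*Proof.* Let $d_H$ denote Hilbert's projective metric. Birkhoff's theorem [7] states that a positive linear map whose image has projective diameter $\Delta$ contracts $d_H$ by the factor $\tanh(\Delta/4)$. For $c\mapsto X_c$ we have $\Delta\le\log16$, so the factor is at most $\frac35$.

If $X'\preceq\lambda X$, then $m_j(X')\le\lambda m_j(X)$. Hence $X\mapsto(m_j(X))_j$ does not increase $d_H$, and step 2 iterates a $\frac35$-contraction. At its fixed point, $\sum_jm_j(X_c)Y_j=\sum_jm_j(X_c)X_c$. The identities $m_j(\lambda X)=\lambda m_j(X)$ and $o_j(\lambda X)=o_j(X)-\log\lambda$ show that step 3 then solves (5.1).

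All $\alpha_j,\beta_j$ lie in $[\frac14,4]$, where $m_j$ and $o_j$ are smooth and $m_j\ge\frac14$. It therefore suffices to compute them to $b+O(1)$ bits.

We have $\lambda>\beta_j$ exactly when $A=\lambda X_c-Y_j$ is positive definite. To test this, perform symmetric Gaussian elimination in an order in which every pivot row has a bounded number of nonzero entries. For bounded treewidth such an order can be found in linear time. Round updated entries down to $b'$ binary places, and reject as soon as a diagonal entry is nonpositive.

An error in a Schur complement is equivalent to the same error in $A$. The test thus decides exactly whether $A+E$ is positive definite, for some symmetric $E$ with $\|E\|=O(n2^{-b'})$. Before rejection, each update subtracts a positive semidefinite matrix with bounded diagonal, so all numbers have $O(b'+\log n)$ bits.

Since $X_c\succeq\frac12I$, the test is correct unless $\lambda$ is within $2\|E\|$ of $\beta_j$. With $b'=O(b+\log n)$, bisection finds $\beta_j$ to the required accuracy in $O(b)$ tests. The same applies to $\alpha_j$, using $Y_j-\lambda X_c$. In total there are $O(b^2)$ eliminations of $O(n)$ operations each. ∎

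## 6. Conclusions

Series–parallel matrices near the identity are easy inputs for most of numerical linear algebra. Linear systems, extreme eigenvalues, columns of two-matrix geometric means, and Thompson means all take nearly linear time on them. Yet one entry of the Riemannian mean of three such matrices can encode clique counting, and under the clique conjecture it costs as much as the dense computation of the whole mean. This gives a complexity-theoretic basis for the change of geometry proposed in [21].

The reductions are unconditional, while the time lower bounds rest on the stated conjectures. They concern precision $C\log n$ with an unoptimized constant, and they do not exclude fast coarse approximations. We have not decided whether hardness persists on trees, or whether three matrices suffice for the other means.
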